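# Fast String Kernels from Last Occurrences

Claude

*Autonomous unpublished manuscript*

In this note we give a short, self-contained proof of the theorem of Vishwanathan and Smola that weighted substring kernels can be evaluated in linear time.

The proof assumes no algorithm for suffix trees, suffix arrays or matching statistics. Their work is done by a five-line loop, run once over each string, and a bucket sort. The loop never revises a value it has stored. The algorithm is deterministic, uses linear space, and extends to linear time prediction.

## 1 Introduction

A substring kernel compares two strings $x$ and $y$ by adding a weight for every pair of equal substrings. There can be far more than $|x|+|y|$ such pairs. Vishwanathan and Smola (2004, Theorem 1.5) showed that the sum can nevertheless be found in $O(|x|+|y|)$ time, provided that the weights along an edge of the suffix tree of $y$ can be summed in constant time.

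The summation formula in their theorem is easy to verify. The difficulty lies in two results which they cite: the linear time construction of a suffix tree with suffix links (Weiner, 1973; McCreight, 1976; Ukkonen, 1995), and the matching statistics algorithm of Chang and Lawler (1994). Later treatments use a joint suffix tree of both strings (Rieck and Laskov, 2008), enhanced suffix arrays (Teo and Vishwanathan, 2006), or the Burrows–Wheeler transform (Belazzougui and Cunial, 2015). Each of them again takes the construction of its index from elsewhere. Our aim is to simplify the whole argument, construction included.

The idea is to name a substring by its length and by the position of its *last* occurrence. When the text is read from right to left, such a name never changes. Deleting the final character of a named string requires one stored name per position. Prepending a character moves the position one step to the left, apart from at most $|y|$ exceptions, which we tabulate. Both operations then take constant time, and the naive matching procedure becomes linear.

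The ingredients have precedents.

- Addressing substrings by an extreme occurrence underlies suffix vectors (Monostori et al., 2002; Prieur and Lecroq, 2008), which also store strings of consecutive lengths together. It also underlies the path decompositions of Becker et al. (2026).
- Our loop and its telescoping analysis follow the pattern of Knuth et al. (1977). Its first pass can be viewed as a mirror image of Ukkonen's algorithm, run on names instead of a tree.
- The closest relative in form is the factor oracle of Allauzen et al. (1999), which has one state per position and a table of extra transitions. The oracle ignores lengths and may accept strings that do not occur. Our table takes the length into account and is exact.

We have not found this combination in the literature. The final summation argument is that of Vishwanathan and Smola.

**Outline of the Note** Section 2 defines the kernel. Section 3 contains the entire proof, and Section 4 treats prediction. Section 5 compares the proof with earlier ones.

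## 2 Kernels

Let $\mathcal A$ be a fixed finite alphabet and $\epsilon$ the empty string. We write $x[i]$ for the $i$th character of $x$, and $x[i:j]$ for the substring from position $i$ to position $j$. We write $s\sqsubseteq x$ if $s$ is a substring of $x$, and $\mathtt{num}_s(x)$ for the number of its occurrences. Given weights $w_s$, the kernel is

$$k(x,y)=\sum_{s\neq\epsilon}\mathtt{num}_s(x)\,\mathtt{num}_s(y)\,w_s. \tag{1}$$

As in the original theorem, array accesses and arithmetic operations have unit cost, and constants may depend on $|\mathcal A|$.

## 3 Suffix Trees and Matching Statistics

### 3.1 Definition

Let $z=y\$$, where $\$\notin\mathcal A$, and let $n=|z|$. Put $z_p=z[p:n]$ for $1\le p\le n$ and $z_{n+1}=\epsilon$. A string *starts at* $p$ if it is a prefix of $z_p$. We let $z[0]$ be a dummy symbol outside $\mathcal A$.

We identify the nodes of the suffix tree $S(y)$ with the strings they spell. The *leaves* are $z_1,\dots,z_n$. The *inner nodes* are the root $\epsilon$ and the strings that are followed in $z$ by at least two different characters. Inner nodes do not contain $\$$, so they are substrings of $y$.

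For a nonempty $t\sqsubseteq z$, let $\mathtt{floor}(t)$ be the longest node that is a proper prefix of $t$. If $t$ is a node, this is $\mathtt{parent}(t)$. We put $\mathtt{floor}(\epsilon)=\epsilon$.

A substring that is not a node is followed by the same character wherever it occurs. Appending such forced characters to $t$ until we have a node gives $\mathtt{ceil}(t)$. Therefore

$$t\text{ and }\mathtt{ceil}(t)\text{ start at the same positions.} \tag{2}$$

Let $\mathtt{lvs}(u)$ be the number of leaves having the node $u$ as a prefix. By (2), $\mathtt{lvs}(\mathtt{ceil}(t))=\mathtt{num}_t(y)$ for every nonempty $t\sqsubseteq y$.

Finally, let $m_i$ be the longest prefix of $x[i:|x|]$ that occurs in $y$. The *matching statistics* of $x$ with respect to $y$ are

$$v_i=|m_i|,\qquad c_i=\mathtt{ceil}(m_i),\qquad c_i'=\mathtt{floor}(m_i).$$

### 3.2 Naming Substrings

For $t\sqsubseteq z$, let $\mathtt{pos}(t)$ be the last position at which $t$ starts. The *name* of $t$ is the pair $(\mathtt{pos}(t),|t|)$. For instance, $\epsilon$ has the name $(n+1,0)$. Our algorithms always represent a substring by its name.

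For $1\le p\le n$, let $\mathtt{head}(p)$ be the longest prefix of $z_p$ that also starts to the right of $p$. (The term is McCreight's, whose heads look to the left.) Directly from the definitions,

$$\mathtt{pos}(t)=p\iff t\text{ is a prefix of }z_p\text{ longer than }\mathtt{head}(p). \tag{3}$$

We need two operations on a string $t$ with name $(p,\ell)$.

**Deleting the last character** Let $\ell\geq1$. By (3), the result is $\mathtt{head}(p)$ if $\ell-1=|\mathtt{head}(p)|$. Otherwise it has the name $(p,\ell-1)$.

**Prepending a character** Let $a\in\mathcal A$. If $z[p-1]=a$, then $\mathtt{pos}(at)=p-1$, because a later occurrence of $at$ would give a later occurrence of $t$. If $z[p-1]\ne a$ and yet $at\sqsubseteq z$, we call $(a,t)$ a *jump* with *target* $\mathtt{pos}(at)$. The targets will be kept in a table $J[a,t]$.

### 3.3 Matching Statistics

The following procedure shortens $t$ until $a$ can be put in front of it.

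```
step(a, t):
1   if z[pos(t) − 1] = a, return (pos(t) − 1, |t| + 1)
2   if J[a, t] is defined, return (J[a, t], |t| + 1)
3   in the first pass only, set J[a, t] := j
4   if t = ε, return ε
5   delete the last character of t and go to 1
```

Starting with $J$ empty and $\mathtt{head}(n)=m_{|x|+1}=\epsilon$, we make two passes:

$$\begin{aligned}
\mathtt{head}(j)&:=\mathtt{step}(z[j],\mathtt{head}(j+1)) &&\text{for } j=n-1,\dots,1,\\
m_i&:=\mathtt{step}(x[i],m_{i+1}) &&\text{for } i=|x|,\dots,1.
\end{aligned}$$

We say that $t$ *succeeds* if the test in line 1 or line 2 holds, and that it *fails* otherwise.

**Lemma 1**
The first pass correctly computes all heads and all jumps, with at most $|y|$ failures. In particular, there are at most $|y|$ jumps. The second pass correctly computes all $m_i$, with at most $|x|$ failures.

**Proof** **First pass** We show by descending induction that, before call $j$, the heads of all positions greater than $j$ are correct and $J$ holds exactly the jumps with target greater than $j$. This is true for $j=n-1$, since no character of $\mathcal A$ occurs after that position.

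Let $a=z[j]$, and call the prefixes of $\mathtt{head}(j+1)$ *candidates*. By (3), they are exactly the prefixes $t$ of $z_{j+1}$ with $\mathtt{pos}(t)>j+1$. Hence line 5 uses only known heads, and the call tries the candidates from longest to shortest. For each candidate $t$ the string $at$ starts at $j$, so one of three cases holds.

- $(a,t)$ is not a jump. Then $\mathtt{pos}(at)=\mathtt{pos}(t)-1>j$, and line 1 returns $at$.
- $(a,t)$ is a jump with target greater than $j$. Then line 2 returns $at$.
- $(a,t)$ is a jump with target $j$. Then $t$ fails, and line 3 records this jump.

Thus $t$ succeeds exactly when $at$ starts to the right of $j$, that is, when $at$ is a prefix of $\mathtt{head}(j)$. If $\mathtt{head}(j)=\epsilon$, every candidate fails and the call returns $\epsilon$. Otherwise $\mathtt{head}(j)=at$ for a prefix $t$ of $z_{j+1}$ that also starts to the right of $j+1$. This $t$ is the longest successful candidate, so the call returns $\mathtt{head}(j)$.

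No jump with target $j$ is missed. Such a jump has the form $(a,t)$, where $t$ starts at $j+1$ and $\mathtt{pos}(t)\neq j+1$. So $t$ is a candidate. By (3), $at$ is longer than $\mathtt{head}(j)$, so $t$ is tried before the call returns.

**Second pass** Now $J$ is complete, so $t$ succeeds exactly when $at\sqsubseteq z$. For strings without $\$$ this means $at\sqsubseteq y$. The call therefore returns the longest prefix of $x[i]\,m_{i+1}$ that occurs in $y$. This is $m_i$, since deleting the first character of a nonempty $m_i$ leaves a prefix of $m_{i+1}$.

**Counting** A call with input $t$ and output $t'$ has exactly $|t|+1-|t'|$ failures. Each pass starts from $\epsilon$ and feeds every output into the next call. The sum therefore telescopes to at most the number of calls. ■

It remains to store $J$, for which plain arrays suffice.

**Lemma 2**
The first pass takes $O(n)$ time and space, and the second takes $O(|x|)$.

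**Proof** For each $p\le n$ and $a\in\mathcal A$ keep an array, initially empty. Store a jump $(a,t)$ with $\mathtt{pos}(t)=p$ in this array at index $|t|-|\mathtt{head}(p)|$. Each jump $(a,\epsilon)$ gets a separate cell. Reading beyond the end of an array yields "undefined". Before writing at an index $h$ beyond the end, enlarge the array to $2h$ cells.

If $at$ occurs in $z$, then so does $at'$ for every prefix $t'$ of $t$. By (3), an array that finally holds $r$ jumps therefore holds them at the indices $1,\dots,r$. Its size at least doubles with each enlargement and never exceeds $2r$, so its enlargements cost $O(r)$ in total. By Lemma 1 these costs add up to $O(n)$. Apart from enlargements, each line of $\mathtt{step}$ takes constant time, and Lemma 1 bounds the number of iterations. ■

### 3.4 Locating Substrings

The tree can now be read off from the heads.

**Lemma 3**
Given the heads and the names of $N$ substrings of $z$, we can construct $S(y)$, and find $\mathtt{floor}$ and $\mathtt{ceil}$ of each of these substrings, in $O(n+N)$ time.

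**Proof** The inner nodes are exactly the heads. Indeed, the root is $\mathtt{head}(n)$. A nonempty $\mathtt{head}(p)$ starts at $p$ and at a later position, so it does not contain $\$$. Both occurrences are thus followed by a character, and these characters differ by the maximality of $\mathtt{head}(p)$. Conversely, suppose that $ua,ub\sqsubseteq z$ with $a\neq b$, and say $p=\mathtt{pos}(ua)<\mathtt{pos}(ub)$. Then $u$ starts to the right of $p$ and $ua$ does not, so $u=\mathtt{head}(p)$.

The leaf $z_p$ has the name $(p,n-p+1)$, so we know the names of all nodes. Sort them lexicographically together with the $N$ given names, using two rounds of bucket sort, and merge duplicates.

Let $t\neq\epsilon$ be in the sorted list, with $\mathtt{pos}(t)=p$. By (2), $\mathtt{ceil}(t)$ also has position $p$, so it is the first node at or after $t$ in the list. By (3), $\mathtt{floor}(t)$ is the last node with position $p$ strictly before $t$, or $\mathtt{head}(p)$ if there is none. One sweep in each direction finds all these values, including the parent of every node other than the root. ■

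### 3.5 Efficient Kernel Computation

For $t\sqsubseteq y$ define

$$W(y,t)=\sum_{\ell=|\mathtt{floor}(t)|+1}^{|t|}w_{t[1:\ell]}, \tag{4}$$

so that $W(y,\epsilon)=0$. This is the quantity in equation (1.5) of Vishwanathan and Smola.

**Theorem 4** (Vishwanathan and Smola, 2004, Theorem 1.5)
Suppose that each value $W(y,t)$ is available in constant time. Then

$$k(x,y)=\sum_{i=1}^{|x|}\bigl[\mathtt{val}(c_i')+\mathtt{lvs}(c_i)\,W(y,m_i)\bigr], \tag{5}$$

where $\mathtt{val}(\epsilon)=0$ and $\mathtt{val}(u)=\mathtt{val}(\mathtt{parent}(u))+\mathtt{lvs}(u)\,W(y,u)$. Starting from the strings $x$ and $y$, the right-hand side can be evaluated in $O(|x|+|y|)$ time.

**Proof** For $t\sqsubseteq y$, let $V(t)$ be the sum of $\mathtt{num}_s(y)\,w_s$ over the nonempty prefixes $s$ of $t$. Grouping the occurrences in $x$ by their starting position turns (1) into

$$k(x,y)=\sum_{i=1}^{|x|}V(m_i).$$

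Every prefix $s$ of $t$ longer than $\mathtt{floor}(t)$ has $\mathtt{ceil}(s)=\mathtt{ceil}(t)$, and so occurs $\mathtt{lvs}(\mathtt{ceil}(t))$ times in $y$. Hence

$$V(t)=V(\mathtt{floor}(t))+\mathtt{lvs}(\mathtt{ceil}(t))\,W(y,t). \tag{6}$$

On inner nodes, (6) is the recursion defining $\mathtt{val}$, so $V=\mathtt{val}$ there. Every $c_i'$ is an inner node, so (6) with $t=m_i$ gives (5).

Lemmas 1–3 provide $S(y)$ and all $m_i$, $c_i$ and $c_i'$ in $O(|x|+|y|)$ time. A bottom-up traversal gives $\mathtt{lvs}$, and a top-down traversal gives $\mathtt{val}$ on the inner nodes. Each term of (5) then takes constant time. ■

For example, let $y=\mathtt{GACAC}$. The nonempty heads are $\mathtt{head}(3)=\mathtt C$ and $\mathtt{head}(2)=\mathtt{AC}$. The first pass records five jumps:

$$J[\mathtt C,\epsilon]=5,\qquad J[\mathtt A,\epsilon]=4,\qquad J[\mathtt G,\mathtt{AC}]=J[\mathtt G,\mathtt A]=J[\mathtt G,\epsilon]=1.$$

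Table 1 shows the rest of the computation for $x=\mathtt{GACCAC}$.

| $x[i]$ | G | A | C | C | A | C |
|---|---|---|---|---|---|---|
| $m_i$ | GAC | AC | C | CAC | AC | C |
| name of $m_i$ | (1,3) | (4,2) | (5,1) | (3,3) | (4,2) | (5,1) |
| $c_i$ | GACAC\$ | AC | C | CAC\$ | AC | C |
| $c_i'$ | ε | ε | ε | C | ε | ε |
| term of (5) | 3 | 4 | 2 | 4 | 4 | 2 |

**Table 1** With all weights equal to 1, the terms add up to $k(x,y)=19$.

## 4 Linear Time Prediction

Vishwanathan and Smola also observe that the work on $y$ need not be repeated for each new $x$. The same holds here, because the sorting can be done before $x$ is seen.

**Corollary 5**
Under the hypothesis of Theorem 4, after $O(|y|)$ preprocessing of $y$, each value $k(x,y)$ can be computed in $O(|x|)$ time.

**Proof** Precompute the heads, $J$, $S(y)$, $\mathtt{lvs}$ and $\mathtt{val}$. For each node $u$ and each $a\in\mathcal A$, lines 1 and 2 decide whether $au\sqsubseteq z$ and, if so, give its name. Use Lemma 3 to tabulate $\mathtt{ceil}(au)$ for these $O(n)$ strings.

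During the second pass maintain $c=\mathtt{ceil}(t)$, starting from the root. When line 5 shortens $t$, the node $c$ changes only if the new length is $|\mathtt{parent}(c)|$, and then it becomes $\mathtt{parent}(c)$. When $at$ is returned, (2) shows that $at$ and its extension $ac$ start at the same positions. Hence $\mathtt{ceil}(at)=\mathtt{ceil}(ac)$, which is tabulated.

With constant extra work per iteration we thus obtain $c_i$, and $c_i'=\mathtt{parent}(c_i)$ whenever $m_i\neq\epsilon$. Now apply (5). ■

## 5 Conclusion

We have proved the kernel theorem with its original hypothesis, formula and time bound. The only algorithmic tools taken for granted are arrays, bucket sort and tree traversal.

Written out in full, the original proof must split edges, maintain suffix links, and walk down the tree after following a link. The cost of those walks must be bounded both in the construction and in the matching algorithm. A joint suffix tree avoids the matching algorithm but keeps the construction. The routes through suffix arrays and the Burrows–Wheeler transform need a linear time construction of those structures.

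The most economical earlier route that we know uses the suffix automaton of the reversal of $y$ (Blumer et al., 1985; Crochemore, 1986), which is essentially Weiner's algorithm. Köppl and Kucherov (2026, Section 2.1) give a concise account of the latter. Each round climbs the tree, splits an edge if necessary, copies links to the new node, adds a leaf, creates new links, and redirects old ones. One must prove that these updates restore the structure, and bound the climbing and redirecting by an argument about node depths.

Of those operations, our loop keeps only climbing (line 5) and creating entries (line 3). Splitting, copying and redirecting are needed there because a state stands for a class of strings that changes as the text grows. A name stands for one fixed string, so there is nothing to restore, and a single telescoping sum of lengths counts the iterations of both passes. In exchange we need only the array doubling of Lemma 2 and the sort of Lemma 3.
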